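\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\title{An Elementary Proof of the Convergence Rate of Long-Run Variance Thresholding in High-Dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\bS}{\boldsymbol\Sigma}

\begin{document}
\maketitle

\begin{abstract}
\noindent A sparse covariance matrix of a high-dimensional time series can be estimated by thresholding each sample covariance at a level set by its estimated long-run variance. Zhang and Gao (2026) derived the spectral-norm rate of this estimator under strong mixing by applying the Merlev\`ede--Peligrad--Rio inequality lag by lag. This paper gives a short proof whose only imported result is Davydov's covariance inequality. We view the kernel estimator of the long-run variance as a weighted sample mean, in which all long lags form a single weight determined by the distant past. One Chernoff bound then controls both the sample covariances and the thresholds. The proof covers the whole range of dimensions and bandwidths in the original theorem, allows larger dimensions when the tail exponent is below two, and also gives support recovery. Integrability of the kernel is taken in the discrete form used in the original proof, and an example shows that the theorem is false without it.
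\end{abstract}

\section{Introduction}

Large covariance matrices are needed in finance, genomics and many other areas, often with more variables than observations. The sample covariance matrix is then unreliable in the spectral norm, and some structure has to be assumed. One possibility is a factor model; see \citet{FFL}. Another is sparsity, which suggests setting small sample covariances to zero.

For independent data, thresholding is well understood. \citet{BL} and \citet{EK} proved its consistency in the spectral norm, and \citet{RLZ} treated general thresholding functions. \citet{CZ} found the minimax rate. \citet{CL} gave each entry its own threshold, proportional to an estimated standard deviation.

For time series, \citet{ZG} replaced the variance in this threshold by a kernel estimator of the long-run variance \citep{And}. Their main result, Theorem 1, says that the rate known for independent data persists under strong mixing. Nearly all of the work lies in controlling $p^2$ sample covariances and $p^2$ kernel estimators at once. Two things make this step heavy.
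\begin{itemize}
\item It rests on the Bernstein-type inequality of \citet{MPR}, whose proof combines a Cantor-type blocking, dyadic induction, adaptive truncation and coupling.
\item The kernel estimator is treated one lag at a time. Products at lag $k$ have a dependence range of order $k$, and $k$ runs up to $n-1$, so each lag needs its own blocking scheme.
\end{itemize}

Our aim is to remove both. For a centered series $a_t$, the long lags contribute to the kernel estimator a weighted mean $n^{-1}\sum_t a_tv_t$, where $v_t$ depends only on observations well before time $t$. A Chernoff bound proved by successive conditioning treats such weights as constants. The long lags therefore cost no more than an ordinary sample mean, and a single block length serves for the whole proof.

The ingredients have a long history. Lemma \ref{le1} is the exponential martingale argument, as in \citet{Fre}. Its combination with Bernstein's blocks is familiar for dependent sums; see, for example, \citet{Win}. For unweighted sums, sub-Gaussian bounds in our range of deviations follow from Theorem 6.2 of \citet{Rio}, as \citet{MPR} explain. The truncation in Lemma \ref{le3} is the usual one for heavy tails \citep{Nag}. The deterministic thresholding step is also known; see \citet[Section 6.5]{Wai}. Martingale and $m$-dependent approximations of lag-window estimators were developed under physical dependence by \citet{LW} and \citet{XW}. High-dimensional kernel estimators under mixing were studied by \citet{CYZ} and \citet{CCW}. What we add is the reduction of the kernel estimator to two applications of one elementary bound, with no loss in the admissible dimension or bandwidth.

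The paper makes three contributions. First, it proves the theorem of \citet{ZG} without quoting any concentration inequality and without coupling. Second, it weakens their growth condition on $p$. Third, it shows how their kernel condition has to be read.

Section \ref{sec2} recalls the estimator. Section \ref{sec3} states the results and compares the two proofs, and Section \ref{sec4} concludes. The complete proofs are in Section \ref{sec5}. For a matrix, $\|\cdot\|_2$ is the spectral norm, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column sum and row sum. For a random variable, $\|Y\|_q=(E|Y|^q)^{1/q}$.

\section{Methodology}\label{sec2}

\subsection{Setting and Method}
The setting is that of \citet{ZG}. Let $\boldsymbol y_t=(y_{1t},\dots,y_{pt})'$, $t\in\mathbb Z$, be fourth-order stationary with mean zero and covariance matrix $\bS_y=(\sigma_{ij})$. Write $\F_s^t=\sigma(\boldsymbol y_u:s\le u\le t)$ and
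\[
\alpha_p(k)=\sup_t\ \sup\bigl\{|P(A\cap A')-P(A)P(A')|:\ A\in\F_{-\infty}^t,\ A'\in\F_{t+k}^\infty\bigr\}.
\]
The long-run variance of $z_{ij,t}=y_{it}y_{jt}$ is $\theta_{ij}=\lim_{N\to\infty}N^{-1}\operatorname{Var}(\sum_{t=1}^Nz_{ij,t})$.

A thresholding function is any $s_\lambda$ such that
\begin{equation}\label{thr}
s_\lambda(z)=0\ \text{ if }|z|<\lambda,\qquad |s_\lambda(z)-z|\le\lambda\ \text{ for all }z.
\end{equation}
Hard, soft and adaptive lasso thresholding are examples.

\subsection{Estimation}
We observe $\boldsymbol y_1,\dots,\boldsymbol y_n$, and a bar denotes an average over $1\le t\le n$. The sample covariances are $\hat\sigma_{ij}=\bar z_{ij}-\bar y_i\bar y_j$. Given a kernel $\K$ and a bandwidth $b_n\to\infty$, the kernel-weighted sum of the sample autocovariances of $z_{ij,t}$ is
\begin{equation}\label{hac}
\hat\theta_{ij}=\frac1n\sum_{s,t=1}^n\K\Bigl(\frac{t-s}{b_n}\Bigr)(z_{ij,s}-\bar z_{ij})(z_{ij,t}-\bar z_{ij}).
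\end{equation}
The bandwidth is nonrandom. It may depend on $(i,j)$, in which case all conditions on it are uniform in $(i,j)$. The estimator is $\widehat\bS_y^*=(\hat\sigma^*_{ij})$, where
\[
\hat\sigma_{ij}^*=s_{\lambda_{ij}}(\hat\sigma_{ij}),\qquad \lambda_{ij}=\delta\sqrt{\frac{\hat\theta_{ij}\log p}{n}}.
\]
Any convention may be used when some $\hat\theta_{ij}$ is negative, since we show that this has probability tending to zero.

\section{Theoretical Properties}\label{sec3}

\subsection{Convergence rate when $n\to\infty$ and $p\to\infty$}
In the following assumptions, only $s_1$ may depend on $n$ and $p$; the other constants are fixed.

\begin{assumption}\label{as1}
$\max_i\sum_j|\sigma_{ij}|^\iota\le s_1$ for some $\iota\in[0,1)$, where $0^0=0$.
\end{assumption}

\begin{assumption}\label{as2}
For some $\gamma_1\in(0,2]$ and positive $K_1,K_2,C_L,C_U$, we have $E\exp(K_1|y_{it}|^{\gamma_1})\le K_2$ and $C_L\le\theta_{ij}\le C_U$ for all $i,j,t$.
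\end{assumption}

\begin{assumption}\label{as3}
For some $\gamma_2\in(0,1]$ and $K_3>0$, we have $\alpha_p(k)\le\exp(-K_3k^{\gamma_2})$ for all $k\ge1$.
\end{assumption}

\begin{assumption}\label{as4}
The kernel is even and continuous at $0$, with $|\K|\le\K(0)=1$. It is integrable in the sense that, for some $K_4>0$,
\begin{equation}\label{ker}
\sum_{|k|<n}|\K(k/b_n)|\le K_4b_n.
\end{equation}
\end{assumption}

These correspond to Assumptions 1, 3, 4 and 5 of \citet{ZG}; see Remark \ref{re2} for \eqref{ker}. We need neither their eigenvalue condition nor their requirement $|s_\lambda(z)|\le|z|$.

\begin{theorem}\label{th1}
Suppose that Assumptions \ref{as1}--\ref{as4} are satisfied, that $n,p\to\infty$, and that
\begin{equation}\label{growth}
\log p=o\bigl\{\min\bigl(n/b_n^2,\ n^{1/\beta}\bigr)\bigr\},\qquad \beta=1+4/\gamma_1+2/\gamma_2.
\end{equation}
There is a $\delta_0$, depending only on the constants in Assumptions \ref{as2}--\ref{as4}, such that for every $\delta\ge\delta_0$, with probability tending to one,
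\[
\|\widehat\bS_y^*-\bS_y\|_2\le 3s_1\Bigl(\frac{\delta^2C_U\log p}{n}\Bigr)^{(1-\iota)/2}.
\]
In particular, $\|\widehat\bS_y^*-\bS_y\|_2=O_p\{s_1(\log p/n)^{(1-\iota)/2}\}$.
\end{theorem}

\begin{remark}\label{re1}
\citet{ZG} assume \eqref{growth} with $\rho_3/(2-\rho_3)$ in place of $1/\beta$, where $1/\rho_3=4/\gamma_1+1/\gamma_2$. Since
\[
\frac{2-\rho_3}{\rho_3}-\beta=\frac4{\gamma_1}-2\ge0,
\]
their condition implies ours. The two coincide when $\gamma_1=2$, and our exponent is strictly larger when $\gamma_1<2$. For $\gamma_1=\gamma_2=1$, for instance, $n^{1/9}$ becomes $n^{1/7}$.
\end{remark}

\begin{remark}\label{re2}
\citet{ZG} write integrability as $\int|\K|<\infty$ and use it in the form \eqref{ker} in the proof of their Lemma 2. Condition \eqref{ker} holds whenever $|\K|$ has a bounded integrable majorant that is nonincreasing in $|x|$. This covers the Bartlett, Parzen, Tukey--Hanning and quadratic spectral kernels.

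With $\int|\K|<\infty$ alone, the theorem is false. Let $\K$ be the indicator of $[-1,1]\cup\mathbb Q$ and let $b_n=\lceil n^{1/5}\rceil$. All weights in \eqref{hac} equal one, so $\hat\theta_{ij}=0$ and $\widehat\bS_y^*$ is the sample covariance matrix for every $\delta$. For independent $N(0,I_p)$ data with $p=2n$, this matrix is singular. Its error is thus at least one, although $s_1=1$. The need for more than $\int|\K|<\infty$ in consistency proofs for kernel estimators was pointed out by \citet{Jan}.
\end{remark}

\subsection{Support recovery}
The proof of Theorem \ref{th1} bounds every entry of the error, so it also gives Theorem 2 of \citet{ZG}.

\begin{theorem}\label{th2}
In the setting of Theorem \ref{th1}, let $\delta\ge\delta_0$ and suppose that every nonzero entry satisfies $|\sigma_{ij}|\ge2\delta\sqrt{\theta_{ij}\log p/n}$. Then $\widehat\bS_y^*$ and $\bS_y$ have the same support with probability tending to one.
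\end{theorem}

\subsection{Comparison with the earlier proof}
Both proofs use Davydov's inequality. \citet{ZG} also apply the inequality of \citet{MPR} to the coordinates, to their products and, for every lag $k<n$, to three families of block sums of length about $k/2$. They then take a union bound over the lags.

That route leaves two points to be supplied. The tails of the block sums depend on $k$, whereas the constants in the resulting bound are taken to be free of $k$. Also, the union bound produces a term $p^2n\exp(-Cnx^2/b_n^2)$, which need not vanish under the stated conditions when $\log p=o(\log n)$. Neither point arises below, because the lags are summed before any probability is estimated. Finally, their passage through the thresholded population matrix, with its four error sums, is replaced by the single inequality \eqref{entry}.

\section{Conclusion}\label{sec4}
The rate and the support recovery of long-run variance thresholding follow from a covariance inequality and successive conditioning. The key step is to treat the long lags of the kernel estimator as weights that are known in advance. Like the original theorem, our results concern nonrandom bandwidths and a sufficiently large $\delta$. Data-driven choices of these parameters are not covered.

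\section{Appendix: Proofs}\label{sec5}

Throughout, $n$ is large, and $C,C_0,C_1$ depend only on the constants in Assumptions \ref{as2}--\ref{as4}. A statement holds \emph{with high probability} (w.h.p.) if it fails with probability at most $Cp^{-3}$. Fix $(i,j)$, write $a_t=z_{ij,t}-\sigma_{ij}$ and $\kappa_k=\K(k/b_n)$, and let $E_t$ denote expectation given $\F_{-\infty}^t$. With $\gamma=\gamma_1/2\le1$ and $L=\log(np)$, put
\[
\epsilon=\sqrt{\frac{\log p}{n}},\qquad B=\Bigl(\frac{12L}{K_1}\Bigr)^{1/\gamma},\qquad m=\Bigl\lceil\Bigl(\frac{24L}{K_3}\Bigr)^{1/\gamma_2}\Bigr\rceil,\qquad r=b_n+mB.
\]
Here $B$ is a truncation level and $m$ is a block length. Since $(mB\epsilon)^2\le CL^\beta/n$, condition \eqref{growth} gives
\begin{equation}\label{small}
r\epsilon\to0.
\end{equation}
In particular, $\epsilon\le1\le B$ and $2m\le n$ for large $n$.

Let $Y_t$ stand for either $y_{it}$ or $a_t$. In both cases $|Y_t|^\gamma\le C+\max(|y_{it}|^{\gamma_1},|y_{jt}|^{\gamma_1})$, so
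\begin{equation}\label{tail}
E\exp(K_1|Y_t|^\gamma)\le C,\qquad P(|Y_t|>B)\le C(np)^{-12}.
\end{equation}
Thus each moment of $Y_t$ is bounded, and $\max_{1\le t\le n}|Y_t|\le B$ w.h.p.

The covariance inequality of \citet{Dav} (see also \citealp[Corollary A.2]{HH}) states that
\[
|\operatorname{Cov}(W,Z)|\le C\alpha_p(k)^{1/4}\|W\|_2\|Z\|_4
\]
if $W$ is $\F_{-\infty}^t$-measurable and $Z$ is $\F_{t+k}^\infty$-measurable. It gives, for constants $c_t$,
\begin{equation}\label{cov}
|E(Y_tY_{t+k})|\le Ce^{-K_3|k|^{\gamma_2}/4},\qquad\text{and hence}\qquad E\Bigl(\sum_tc_tY_t\Bigr)^2\le C\sum_tc_t^2.
\end{equation}
With $k=m$ and $W=\operatorname{sgn}(E_tZ-EZ)$, it also gives
\begin{equation}\label{mix}
E|E_tZ-EZ|\le C(np)^{-6}\|Z\|_4\qquad\text{for $\F_{t+m}^\infty$-measurable $Z$.}
\end{equation}

\begin{lemma}\label{le1}
Let $U_1,\dots,U_N$ be bounded above and adapted to a filtration $(\G_l)_{l\in\mathbb Z}$, and let $d\ge1$ be an integer. Suppose that $E(e^{U_l}-1\mid\G_{l-d})\le h_l+R_l$, with constants $h_l$ and random variables $R_l\ge0$. Then, for $x>0$,
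\[
P\Bigl(\sum_lU_l>dx+\sum_lh_l+1\Bigr)\le e^{-x}+\sum_lER_l.
\]
\end{lemma}

\begin{proof}[\textnormal{\textbf{Proof}}]
Let $D_l=U_l-\log E(e^{U_l}\mid\G_{l-d})$. For each residue class $J$ modulo $d$, successive conditioning gives $E\exp(\sum_{l\in J}D_l)=1$. By convexity $E\exp(d^{-1}\sum_lD_l)\le1$, so $P(\sum_lD_l>dx)\le e^{-x}$. Since $\log u\le u-1$, we have $U_l\le D_l+h_l+R_l$. Finally, $P(\sum_lR_l>1)\le\sum_lER_l$.
\end{proof}

The next lemma bounds a sample mean whose weights are known in advance.

\begin{lemma}\label{le2}
Let $d\in\{2,4\}$. For $1\le t\le n$, let $X_t$ be centered and $\F_{t-(d-2)m}^t$-measurable, and let $w_t\in[-1,1]$ be $\F_{-\infty}^{t-dm}$-measurable. Suppose that
\begin{enumerate}
\item[(a)] $\|X_t\|_8\le C$, and $\max_t|X_t|\le CB$ w.h.p.;
\item[(b)] $E(\sum_{t\in I}c_tX_t)^2\le Cm$ for all sets $I$ of at most $m$ indices and all constants $|c_t|\le1$.
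\end{enumerate}
Then $|n^{-1}\sum_{t=1}^nw_tX_t|\le C\epsilon$ w.h.p.
\end{lemma}

\begin{proof}[\textnormal{\textbf{Proof}}]
Let $\G_l=\F_{-\infty}^{lm}$. For $1\le l\le N=\lceil n/m\rceil$, put
\[
I_l=\{t\le n:(l-1)m<t\le lm\},\qquad S_l=\epsilon\sum_{t\in I_l}w_tX_t,\qquad U_l=\min(S_l,1).
\]
Since $e^u\le1+u+u^2$ for $u\le1$, we have $e^{U_l}-1\le S_l+S_l^2$. Let $\tau=(l-d)m$. For $t\in I_l$, the weight $w_t$ is $\F_{-\infty}^\tau$-measurable and $X_t$ is $\F_{\tau+m}^\infty$-measurable. Therefore
\[
E_\tau(S_l+S_l^2)\le\epsilon^2\sum_{s,t\in I_l}w_sw_tE(X_sX_t)+R_l\le Cm\epsilon^2+R_l,
\]
where (b) is applied to each realization of the weights, and
\[
R_l=\sum_{t\in I_l}|E_\tau X_t|+\sum_{s,t\in I_l}|E_\tau(X_sX_t)-E(X_sX_t)|.
\]
By \eqref{mix} and (a), $\sum_lER_l\le Cn^2(np)^{-6}$. As $Nm\epsilon^2\le2\log p$, Lemma \ref{le1} with $x=3\log p$ gives $\sum_lU_l\le C\log p$ w.h.p. By (a) and \eqref{small}, w.h.p.\ $\max_l|S_l|\le CmB\epsilon\le1$, and then $U_l=S_l$ for all $l$. Divide by $n\epsilon$, and repeat the argument with $-w_t$.
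\end{proof}

The weights arising from the kernel have size at most $Cr$.

\begin{lemma}\label{le3}
With high probability, $\max_{1\le t\le n}\sum_{s=1}^n|\kappa_{t-s}a_s|\le C_1r$.
\end{lemma}

\begin{proof}[\textnormal{\textbf{Proof}}]
Fix $t$. Let $\nu=3L/B=K_1B^{\gamma-1}/4$ and $U_s=\nu|\kappa_{t-s}|\min(|a_s|,B)$. Then $0\le U_s\le K_1|a_s|^\gamma/4$. By \eqref{tail}, $\|e^{U_s}\|_4\le C$ and
\[
E(e^{U_s}-1)\le E(U_se^{U_s})\le C\nu|\kappa_{t-s}|.
\]
Apply Lemma \ref{le1} with $\G_s=\F_{-\infty}^s$, $d=m$, $x=3L$ and $R_s=|E_{s-m}e^{U_s}-Ee^{U_s}|$. By \eqref{ker} and \eqref{mix},
\[
\sum_{s=1}^nU_s\le3mL+C\nu b_n+1\le C\nu r
\]
except with probability $C(np)^{-3}$. Take a union bound over $t$, and recall that $\max_s|a_s|\le B$ w.h.p.
\end{proof}

\begin{lemma}\label{le4}
We have $P(\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|\le C_0\epsilon)\to1$ and $\max_{i,j}|\hat\theta_{ij}-\theta_{ij}|=o_p(1)$.
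\end{lemma}

\begin{proof}[\textnormal{\textbf{Proof}}]
By \eqref{tail} and \eqref{cov}, the series $y_{it}$, $y_{jt}$ and $a_t$ satisfy (a) and (b). Lemma \ref{le2} with $w_t=1$ shows that $|\bar y_i|,|\bar y_j|,|\bar a|\le C\epsilon$ w.h.p. Since $\hat\sigma_{ij}-\sigma_{ij}=\bar a-\bar y_i\bar y_j$, the first claim follows by a union bound over the $p^2$ pairs.

For the second claim, separate the short lags from the long ones by setting
\[
u_t=a_t+2\sum_{s\ge1:\ 0<t-s<2m}\kappa_{t-s}a_s,\qquad v_t=2\sum_{s\ge1:\ t-s\ge2m}\kappa_{t-s}a_s.
\]
As $z_{ij,t}-\bar z_{ij}=a_t-\bar a$, expanding \eqref{hac} gives
\begin{equation}\label{dec}
\hat\theta_{ij}=\frac1n\sum_ta_tu_t+\frac1n\sum_ta_tv_t-\frac{2\bar a}{n}\sum_{s,t}\kappa_{t-s}a_s+\frac{\bar a^2}{n}\sum_{s,t}\kappa_{t-s}.
\end{equation}
By Lemma \ref{le3} and \eqref{ker}, the last two terms are at most $Cr\epsilon$ in absolute value w.h.p.

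\emph{Long lags.} Let $w_t$ be the point of $[-1,1]$ nearest to $v_t/(2C_1r)$. It is $\F_{-\infty}^{t-2m}$-measurable, and by Lemma \ref{le3}, w.h.p.\ $v_t=2C_1rw_t$ for all $t$. Lemma \ref{le2} with $d=2$ and $X_t=a_t$ gives $|n^{-1}\sum_ta_tv_t|\le Cr\epsilon$ w.h.p.

\emph{Short lags.} Let $X_t=\{a_tu_t-E(a_tu_t)\}/(mB)$, which is $\F_{t-2m}^t$-measurable. Condition (a) holds because $\|a_tu_t\|_8\le Cm$, and $|a_tu_t|\le4mB^2$ when $\max_s|a_s|\le B$. By \eqref{tail} and \eqref{cov},
\[
\|a_tu_t\|_2\le B\|u_t\|_2+\|a_tu_t\|_4\,P(|a_t|>B)^{1/4}\le CB\sqrt m.
\]
Thus $\|X_t\|_2\le C/\sqrt m$, and (b) follows from the triangle inequality. Lemma \ref{le2} with $d=4$ and $w_t=1$ shows that w.h.p.\ the first term of \eqref{dec} is within $CmB\epsilon$ of its mean,
\[
\tilde\theta_{ij}=\sum_{|k|<2m}\Bigl(1-\frac{|k|}n\Bigr)\kappa_kE(a_0a_k).
\]

Altogether $|\hat\theta_{ij}-\tilde\theta_{ij}|\le Cr\epsilon$ w.h.p., so $\max_{i,j}|\hat\theta_{ij}-\tilde\theta_{ij}|=o_p(1)$ by \eqref{small} and a union bound. Finally, $\theta_{ij}=\sum_{k\in\mathbb Z}E(a_0a_k)$, and \eqref{cov} bounds these terms by a summable sequence free of $i,j,p$. Since $m\to\infty$ and $\kappa_k\to1$ for each $k$, uniformly in $(i,j)$, dominated convergence gives $\max_{i,j}|\tilde\theta_{ij}-\theta_{ij}|\to0$.
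\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{th1}}}]
Take $\delta_0=4C_0/\sqrt{C_L}$. By Lemma \ref{le4}, with probability tending to one, all pairs $(i,j)$ satisfy $C_L/4\le\hat\theta_{ij}\le4C_U$ and
\[
|\hat\sigma_{ij}-\sigma_{ij}|\le C_0\epsilon\le\lambda_{ij}/2\le\delta\sqrt{C_U}\,\epsilon.
\]
Work on this event and use \eqref{thr}. If $|\sigma_{ij}|<\lambda_{ij}/2$, then $|\hat\sigma_{ij}|<\lambda_{ij}$ and so $\hat\sigma^*_{ij}=0$. In every case $|\hat\sigma^*_{ij}-\sigma_{ij}|\le3\lambda_{ij}/2$. Hence
\begin{equation}\label{entry}
|\hat\sigma_{ij}^*-\sigma_{ij}|\le3\min\bigl(|\sigma_{ij}|,\lambda_{ij}/2\bigr)\le3|\sigma_{ij}|^\iota\bigl(\delta\sqrt{C_U}\,\epsilon\bigr)^{1-\iota}.
\end{equation}
By Assumption \ref{as1}, every absolute row sum and column sum of $\widehat\bS_y^*-\bS_y$ is at most $3s_1(\delta\sqrt{C_U}\,\epsilon)^{1-\iota}$. The theorem follows from $\|\mathbf A\|_2^2\le\|\mathbf A\|_1\|\mathbf A\|_\infty$.
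\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{th2}}}]
With probability tending to one, \eqref{entry} holds and $\hat\theta_{ij}<16\theta_{ij}/9$ for all $(i,j)$. If $\sigma_{ij}=0$, then $\hat\sigma_{ij}^*=0$. If $\sigma_{ij}\ne0$, then $|\hat\sigma_{ij}^*-\sigma_{ij}|\le3\lambda_{ij}/2<2\delta\sqrt{\theta_{ij}}\,\epsilon\le|\sigma_{ij}|$, so $\hat\sigma_{ij}^*\ne0$.
\end{proof}

\end{document}
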